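# A short proof of strong convergence of a hybrid iterative method for generalized mixed equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceng, Guu and Yao (Fixed Point Theory Appl 2012:92) proved that a hybrid viscosity and steepest-descent iteration in a real Hilbert space converges strongly to a common solution of a monotone generalized mixed equilibrium problem and finitely many nonexpansive fixed point problems, provided that a common solution exists and the parameters satisfy certain control conditions. We give a short self-contained proof of their theorem. A single inequality shows that, from some index on, each step either lands in a prescribed ball about the limit or reduces the distance to the limit by a definite factor. No preliminary proof of boundedness or asymptotic regularity is needed, and no lemma on real sequences is used. The argument requires only part of the original control conditions.

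**AMS subject classifications:** 47H09; 47J20; 47J25.

**Keywords:** Generalized mixed equilibrium problem, nonexpansive mapping, W-mapping, hybrid steepest-descent method, strong convergence.

## 1 Introduction

Equilibrium problems give a common formulation of convex minimization and monotone variational inequalities [1,2]. This paper concerns an iteration that solves such a problem subject to fixed point constraints.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Given $\Theta:C\times C\to\mathbf R$, $\varphi:C\to\mathbf R$ and $A:H\to H$, the generalized mixed equilibrium problem of Peng and Yao [3] asks for $p\in C$ with

$$\Theta(p,y)+\varphi(y)-\varphi(p)+\langle Ap,y-p\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

We write $GMEP$ for its solution set. The usual hypotheses on $\Theta$ are:

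(H1) $\Theta(x,x)=0$ for all $x\in C$;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y\in C$;

(H3) every $\Theta(\cdot,y)$ is weakly upper semicontinuous;

(H4) every $\Theta(x,\cdot)$ is convex and lower semicontinuous.

A mapping $T:H\to H$ is *nonexpansive* if it is 1-Lipschitzian. It is *$\eta$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, and *$\delta$-inverse strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\delta\|Tx-Ty\|^2$ for all $x,y$. Here $\eta,\delta>0$. Its fixed point set is $\mathrm{Fix}(T)$.

### 1.1 The W-mappings

For mappings $S_1,\dots,S_N:H\to H$ and weights $\lambda_{n,i}\in(0,1)$, the W-mapping $W_n$ of Atsushiba and Takahashi [4] is given by

$$U_{n,0}=I,\qquad U_{n,i}=\lambda_{n,i}S_iU_{n,i-1}+(1-\lambda_{n,i})I\quad(1\le i\le N),\qquad W_n=U_{n,N}. \tag{1.2}$$

### 1.2 Theorem CGY

Extending results of Colao, Marino and Xu [5] and Yamada [6], Ceng, Guu and Yao [7] considered the following data.

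(D1) $\Theta$ satisfies (H1)–(H4), $\varphi$ is convex and lower semicontinuous, and $A$ is $\delta$-inverse strongly monotone.

(D2) $S_1,\dots,S_N$ are nonexpansive on $H$, all $\lambda_{n,i}$ lie in $[a,b]\subset(0,1)$, and
$$\Omega:=\bigcap_{i=1}^N\mathrm{Fix}(S_i)\cap GMEP\ne\emptyset.$$

(D3) $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $f:H\to H$ is $\rho$-Lipschitzian, and
$$0<\mu<2\eta/\kappa^2,\qquad 0\le\gamma\rho<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$

Their theorem concerns sequences $\{x_n\}\subset H$ and $\{u_n\}\subset C$, with $x_1$ arbitrary, that satisfy

$$\begin{cases}\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Ax_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\[2mm] x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)W_nu_n.\end{cases} \tag{1.3}$$

**Theorem CGY** ([7, Theorem 3.1]). Assume (D1)–(D3), and assume that $C$ is bounded or that the coercivity condition (A1) of [7] holds. Let $\alpha_n,\beta_n\in(0,1)$ and $r_n\in(0,2\delta)$, and suppose that

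(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(iii) $0<\liminf_nr_n\le\limsup_nr_n<2\delta$ and $r_{n+1}-r_n\to0$;

(iv) $\lambda_{n+1,i}-\lambda_{n,i}\to0$ for each $i$.

Then the sequences in (1.3) converge strongly to the point $x^*=P_\Omega(I-\mu F+\gamma f)x^*$, where $P_\Omega$ is the metric projection. This point is the only solution in $\Omega$ of

$$\langle(\mu F-\gamma f)x^*,x^*-x\rangle\le0,\quad\forall x\in\Omega. \tag{1.4}$$

### 1.3 Earlier methods of proof

The proof in [7] begins with boundedness. It then compares consecutive W-mappings and consecutive resolvents, and obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [8]. Further estimates make the residuals vanish. Weak cluster points are identified through a limiting W-mapping and Opial's property, and a recursion lemma (see [9]) finishes the argument.

We know of no second published proof of Theorem CGY, but the theory of strongly quasinonexpansive sequences offers a more economical route to results of this type. Aoyama, Kimura and Kohsaka [10] treat Halpern's iteration for such sequences, and Aoyama and Kohsaka [11] treat the viscosity iteration. Aoyama and Kimura [12], using a technique of Suzuki, deduce convergence of the hybrid steepest-descent method from that of an auxiliary Halpern sequence.

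Written out in full, an argument along these lines proves boundedness and derives a recursion for squared distances. It then deals with the nonmonotonicity of those distances by Maingé's index construction [13], or by a consequence such as the lemma of Saejung and Yotkaew [14]. For Halpern's iteration in $\mathbf R^n$, Barros et al. [15, Lemma 3.1] recently used a related sequence lemma, proved by a lower-limit argument followed by a level-crossing argument.

### 1.4 The present approach

With $\sigma=(\tau-\gamma\rho)/2$, we prove directly that for every $\varepsilon>0$,

$$\|x_{n+1}-x^*\|\le\max\{\varepsilon,\ (1-\sigma\alpha_n)\|x_n-x^*\|\}\quad\text{for all large }n. \tag{1.5}$$

Convergence follows by iterating this bound. The savings are as follows.

(i) Compared with [7], there is no estimate of $W_{n+1}-W_n$, no resolvent calculus, no limiting W-mapping, and no use of Suzuki's lemma or Opial's property.

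(ii) Compared with the second route, there is no boundedness step, auxiliary iteration, index construction or sequence lemma. If (1.5) fails infinitely often, the single inequality (3.4) gives boundedness and vanishing residuals at the offending indices, and then a contradiction.

(iii) One elementary lemma handles both the equilibrium constraint and the fixed point constraints, so the demiclosedness principle need not be quoted.

The idea of examining the indices at which the distance fails to decrease is Maingé's [13]. Bounds with a maximum, as in (1.5), go back to Dvoretzky's work on stochastic approximation [16]. Writing the steepest-descent step as a convex combination involving $I-\mu F$ is also standard; see [12]. The simplification comes from testing for the definite decrease (1.5) in an estimate for unsquared distances.

## 2 Preliminaries

We use Banach's contraction principle and the following textbook facts. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, so lower semicontinuous convex functions on them are weakly lower semicontinuous. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $z=P_Kx$ exactly when $z\in K$ and $\langle x-z,y-z\rangle\le0$ for all $y\in K$. Finally,

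$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2. \tag{2.1}$$

The first lemma is Minty's classical argument in its form for bifunctions (cf. [1,2]).

**Lemma 2.1.** Let $K\subset H$ be nonempty, closed and convex. Let $G:K\times K\to\mathbf R$ satisfy (H1), (H2) and (H4) on $K$, and let every $G(\cdot,y)$ be upper semicontinuous in norm. Put
$$EP(G)=\{w\in K:G(w,y)\ge0\ \ \forall y\in K\}.$$

(i) $EP(G)$ is closed and convex.

(ii) If $w_n\in K$, $w_n\rightharpoonup w$, $e_n\to0$ and $G(w_n,y)\ge\langle e_n,y-w_n\rangle$ for all $y\in K$, then $w\in EP(G)$.

**Proof.** We claim that

$$EP(G)=\{w\in K:G(y,w)\le0\ \ \forall y\in K\}. \tag{2.2}$$

The inclusion $\subset$ follows from (H2). Let $w$ belong to the right side, let $y\in K$, and put $y_t=ty+(1-t)w$ for $0<t<1$. Then

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,w)\le tG(y_t,y).$$

Dividing by $t$ and letting $t\downarrow0$ gives $G(w,y)\ge0$. This proves (2.2), and (i) follows from (H4). In (ii) we have $w\in K$ and, for every $y\in K$,

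$$G(y,w)\le\liminf_nG(y,w_n)\le\lim_n\langle e_n,w_n-y\rangle=0.$$

Hence $w\in EP(G)$ by (2.2). □

The mappings $A$ and $I-S_i$ are monotone and Lipschitzian. Under (D1) and (D2), Lemma 2.1 therefore applies to

$$\begin{aligned}G_0(x,y)&=\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle&&\text{on }C\times C,\\ G_i(x,y)&=\langle x-S_ix,y-x\rangle&&\text{on }H\times H\quad(1\le i\le N).\end{aligned}$$

Since $EP(G_0)=GMEP$ and $EP(G_i)=\mathrm{Fix}(S_i)$, the set $\Omega$ is closed and convex.

The second lemma consists of the usual forward–backward estimate and a quantitative form of the convexity argument for W-mappings. Related residual estimates for countable families appear in [17].

**Lemma 2.2.** Assume (D1) and (D2). Let $p\in\Omega$ and $r_n>0$, and let $x_n,u_n$ satisfy the first line of (1.3). Then

$$\|u_n-p\|^2\le\|x_n-p\|^2-\Big(1-\frac{r_n}{2\delta}\Big)\|x_n-u_n\|^2, \tag{2.3}$$

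and, for $0\le k\le N$,

$$\|U_{n,k}u_n-p\|^2\le\|u_n-p\|^2-a^k(1-b)\sum_{i=1}^k\|S_iU_{n,i-1}u_n-u_n\|^2. \tag{2.4}$$

**Proof.** We omit the index $n$. Take $y=p$ in (1.3) and $y=u$ in (1.1), add, and use (H2). This gives

$$\begin{aligned}\langle u-x,u-p\rangle&\le r\langle Ax-Ap,x-u\rangle-r\langle Ax-Ap,x-p\rangle\\&\le r\|Ax-Ap\|\,\|x-u\|-r\delta\|Ax-Ap\|^2\le\frac r{4\delta}\|x-u\|^2.\end{aligned}$$

The left side equals $\frac12(\|x-u\|^2+\|u-p\|^2-\|x-p\|^2)$, so (2.3) holds.

Inequality (2.4) is trivial for $k=0$. For $k\ge1$, (2.1) and the nonexpansivity of $S_k$ give

$$\|U_ku-p\|^2\le\lambda_k\|U_{k-1}u-p\|^2+(1-\lambda_k)\|u-p\|^2-a(1-b)\|S_kU_{k-1}u-u\|^2.$$

Since $\lambda_k\ge a\ge a^k$, (2.4) follows by induction. □

## 3 Iterative scheme and strong convergence

Conditions (i) and (ii) of Theorem CGY imply (C1) below, and (iii) implies (C2). The following statement therefore contains Theorem CGY.

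**Theorem 3.1.** Assume (D1)–(D3). Let $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$ and $r_n>0$ satisfy

(C1) $\sum_n\alpha_n=\infty$ and $\alpha_n/(1-\beta_n)\to0$;

(C2) $0<\liminf_nr_n\le\limsup_nr_n<2\delta$.

Then (1.4) has exactly one solution $x^*\in\Omega$, and $x^*=P_\Omega(I-\mu F+\gamma f)x^*$. Any sequences $\{x_n\}$ and $\{u_n\}$ satisfying (1.3) converge strongly to $x^*$.

**Proof.** Put $B=I-\mu F$ and $\sigma=(\tau-\gamma\rho)/2\in(0,\frac12]$. By (D3),

$$\|Bx-By\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$

So $P_\Omega(B+\gamma f)$ is a contraction with constant $1-2\sigma$. By the characterization of $P_\Omega$, its unique fixed point $x^*$ is the unique solution of (1.4) in $\Omega$. With $g=\gamma f(x^*)-\mu Fx^*$, that inequality reads

$$\langle g,w-x^*\rangle\le0,\quad\forall w\in\Omega. \tag{3.1}$$

*First, we estimate one step.* Write

$$v_n=W_nu_n,\qquad s_n=\|x_n-x^*\|,\qquad d_n=s_n-\|v_n-x^*\|,\qquad\theta_n=1-\beta_n-\alpha_n.$$

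By (C1), $\alpha_n\to0$ and $\theta_n/\alpha_n\to\infty$. After discarding finitely many terms, we may assume that $\theta_n>0$ and $\sup_nr_n<2\delta$. Lemma 2.2 then provides a constant $c>0$ such that

$$c\Big(\|x_n-u_n\|^2+\sum_{i=1}^N\|S_iU_{n,i-1}u_n-u_n\|^2\Big)\le s_n^2-\|v_n-x^*\|^2\le2s_nd_n. \tag{3.2}$$

In particular $\|v_n-x^*\|\le s_n$, that is, $d_n\ge0$. Subtracting the identities

$$\begin{aligned}x_{n+1}&=\beta_nx_n+\theta_nv_n+\alpha_n(Bv_n+\gamma f(x_n)),\\ x^*+\alpha_ng&=\beta_nx^*+\theta_nx^*+\alpha_n(Bx^*+\gamma f(x^*))\end{aligned}$$

and using the triangle inequality, we get

$$\begin{aligned}\|x_{n+1}-x^*-\alpha_ng\|&\le\beta_ns_n+\theta_n(s_n-d_n)+\alpha_n(1-2\sigma)s_n\\&=(1-2\sigma\alpha_n)s_n-\theta_nd_n.\end{aligned} \tag{3.3}$$

*Next, we prove (1.5).* Fix $\varepsilon>0$, and suppose that

$$s_{n+1}>\varepsilon\quad\text{and}\quad s_{n+1}>(1-\sigma\alpha_n)s_n$$

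for all $n$ in an infinite set $J$. For $n\in J$, let $h_n$ be the unit vector $(x_{n+1}-x^*)/s_{n+1}$. The left side of (3.3) is at least

$$\langle x_{n+1}-x^*-\alpha_ng,h_n\rangle=s_{n+1}-\alpha_n\langle g,h_n\rangle>(1-\sigma\alpha_n)s_n-\alpha_n\langle g,h_n\rangle.$$

Consequently

$$\sigma s_n+\frac{\theta_n}{\alpha_n}d_n<\langle g,h_n\rangle\le\|g\|,\quad\forall n\in J. \tag{3.4}$$

Until the contradiction is reached, all limits are taken along $J$. By (3.4), $\{x_n\}_{n\in J}$ is bounded and $d_n\to0$. Passing to an infinite subset of $J$, we may assume that $x_n\rightharpoonup w$. From (3.2) and (1.2) we obtain, for $1\le i\le N$,

$$x_n-u_n\to0,\qquad S_iU_{n,i-1}u_n-u_n\to0,\qquad U_{n,i}u_n-u_n\to0. \tag{3.5}$$

Apply Lemma 2.1(ii) with the following choices:

$$\begin{aligned}&\text{for }G_0:&&w_n=u_n,&&e_n=Au_n-Ax_n+(x_n-u_n)/r_n;\\ &\text{for }G_i\ (1\le i\le N):&&w_n=U_{n,i-1}u_n,&&e_n=w_n-S_iw_n.\end{aligned}$$

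The required inequality is the first line of (1.3) for $G_0$, and is an identity for $G_i$. In each case $w_n\rightharpoonup w$ and $e_n\to0$, by (3.5), (C2) and the Lipschitz continuity of $A$. Hence $w\in\Omega$.

By (3.5) we also have $v_n-x_n\to0$. Since $f(x_n)$ and $Fv_n$ are bounded along $J$,

$$x_{n+1}-x_n=(1-\beta_n)(v_n-x_n)+\alpha_n(\gamma f(x_n)-\mu Fv_n)\to0.$$

Thus $\langle g,x_{n+1}-x^*\rangle\to\langle g,w-x^*\rangle\le0$ by (3.1). As $s_{n+1}>\varepsilon$, it follows that $\limsup\langle g,h_n\rangle\le0$, and (3.4) forces $s_n\to0$. But then

$$\varepsilon<s_{n+1}\le s_n+\|x_{n+1}-x_n\|\to0,$$

a contradiction. This proves (1.5).

*Finally, we iterate (1.5).* If it holds for all $n\ge m$, then by induction

$$s_{n+1}\le\max\Big\{\varepsilon,\ s_m\prod_{k=m}^{n}(1-\sigma\alpha_k)\Big\},\quad\forall n\ge m.$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$. By (2.3), $\|u_n-x^*\|\le s_n$, so $u_n\to x^*$ as well. □

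**Remark 3.1.**

(i) The proof does not use $\liminf_n\beta_n>0$, $r_{n+1}-r_n\to0$ or $\lambda_{n+1,i}-\lambda_{n,i}\to0$. That such conditions can be dropped is to be expected from [10,11]. The contribution here is the proof.

(ii) Like Theorem CGY, Theorem 3.1 is a statement about given sequences satisfying (1.3), so its proof needs no existence theorem. Such sequences do exist for every $x_1$, even without boundedness or coercivity. Indeed, for $G$ as in Lemma 2.1, $z\in H$ and $r>0$, there is exactly one $u\in K$ with $G(u,y)+r^{-1}\langle y-u,u-z\rangle\ge0$ for all $y\in K$; see [1] and [2, Lemma 2.12]. To obtain $u_n$, take $K=C$, $G(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)$, $r=r_n$ and $z=x_n-r_nAx_n$.

The other two theorems of [7] are contained in the following special cases.

**Theorem 3.2.** Assume (D1), (D3) and $GMEP\ne\emptyset$, and let $\alpha_n,\beta_n,r_n$ be as in Theorem 3.1. If $\{x_n\}$ and $\{u_n\}$ satisfy (1.3) with $W_n=I$, then both converge strongly to the unique fixed point of $P_{GMEP}(I-\mu F+\gamma f)$.

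**Proof.** Use Theorem 3.1 with $N=1$, $S_1=I$ and $\lambda_{n,1}=\frac12$. □

**Theorem 3.3.** Let $S_1,\dots,S_N$ be nonexpansive on $H$ with $D=\bigcap_{i=1}^N\mathrm{Fix}(S_i)\ne\emptyset$, and let $\lambda_{n,i}\in[a,b]\subset(0,1)$. Assume (D3), and let $\alpha_n,\beta_n$ be as in Theorem 3.1. Then every sequence with

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)W_nx_n$$

converges strongly to the unique fixed point of $P_D(I-\mu F+\gamma f)$.

**Proof.** Use Theorem 3.1 with $C=H$, $\Theta=0$, $\varphi=0$, $A=0$ and $r_n=\delta=1$. The first line of (1.3) then says that $u_n=x_n$. □

## References

1. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math Stud. **63**, 123–145 (1994)
2. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J Nonlinear Convex Anal. **6**, 117–136 (2005)
3. Peng, JW, Yao, JC: A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. Taiwan J Math. **12**, 1401–1432 (2008)
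4. Atsushiba, S, Takahashi, W: Strong convergence theorems for a finite family of nonexpansive mappings and applications. Indian J Math. **41**, 435–453 (1999)
5. Colao, V, Marino, G, Xu, HK: An iterative method for finding common solutions of equilibrium and fixed point problems. J Math Anal Appl. **344**, 340–352 (2008)
6. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. North-Holland, Amsterdam (2001)
7. Ceng, LC, Guu, SM, Yao, JC: Hybrid iterative method for finding common solutions of generalized mixed equilibrium and fixed point problems. Fixed Point Theory Appl. **2012**, 92 (2012)
8. Suzuki, T: Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals. J Math Anal Appl. **305**, 227–239 (2005)
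9. Xu, HK: Iterative algorithms for nonlinear operators. J London Math Soc. **66**, 240–256 (2002)
10. Aoyama, K, Kimura, Y, Kohsaka, F: Strong convergence theorems for strongly relatively nonexpansive sequences and applications. J Nonlinear Anal Optim. **3**, 67–77 (2012)
11. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
12. Aoyama, K, Kimura, Y: A note on the hybrid steepest descent methods. In: Fixed Point Theory and Its Applications, pp. 73–80 (2013). arXiv:1101.0881
13. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
14. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
15. Barros, P, Guigues, V, Behling, R, Santos, LR: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
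16. Dvoretzky, A: On stochastic approximation. In: Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, vol. 1, pp. 39–55. University of California Press, Berkeley (1956)
17. Strong viscosity convergence and weight-dependent rates for countable W-mapping systems. Preprint, arXiv:2612.42517
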